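# An Elementary Proof of Wasserstein Uncertainty Propagation via Optimal Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Uncertainty Propagation (WUP) theorem of Chen, Katsoulakis and Zhang controls the Wasserstein-1 distance between solutions of two Fokker–Planck equations by the errors in their drifts and initial measures. We give a short proof that uses only the weak form of the equations and the definition of the distance as a supremum. No auxiliary equation is solved, and no stochastic process or coupling is constructed. The proof allows degenerate time-dependent noise and arbitrary initial probability measures. It recovers the first part of the theorem, and the second part whenever its exponent is nonnegative. For a negative exponent the second part is false as stated, and we prove it with the best possible constant.

## 1 Introduction

A flow-based generative model evolves a reference measure along a learned drift. To judge its output, one needs to know how an error in the drift affects the terminal distribution. This leads to comparing probability solutions of

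$$
\partial_t\rho_i-\tfrac12\operatorname{Tr}\big(\sigma(t)\sigma(t)^\top\nabla^2\rho_i\big)-\operatorname{div}(\rho_i b_i)=0,\qquad \rho_i(0)=m_i,\qquad i=1,2, \tag{1}
$$

on $\mathbb R^d\times[0,T]$. Chen, Katsoulakis and Zhang [1] measure the discrepancy between the two dynamics by

$$
\Xi=\mathcal W_1(m_1,m_2)+\sqrt T\Big(\int_0^T\!\!\int|b_1-b_2|^2\,d\rho_2(t)\,dt\Big)^{1/2}.
$$

Their WUP theorem [1, Theorem 2] makes two assertions for differentiable $b_1,b_2$ and arbitrary $m_1,m_2$.

- **(I)** If $c=\sup\|\nabla b_1\|_2<\infty$, then $\mathcal W_1(\rho_1(T),\rho_2(T))\le e^{cT}\,\Xi$.
- **(II)** If $b_1=\nabla U+f$ with $\nabla^2U\succeq cI$ and $\|\nabla f\|_2\le A$, where $A,c>0$, then $\mathcal W_1(\rho_1(T),\rho_2(T))\le e^{(A-c)T}\,\Xi$.

We differentiate a regularized form of $\mathcal W_1$ in time. The derivative involves only the test function that is optimal at that instant, and optimality alone supplies the estimates. Comparing this function with its translates controls the diffusion term. Comparing it with its own displacement along $b_1$ controls the drift term. Our contributions are as follows.

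**1. A direct proof (Section 3).** The two comparisons give a stability estimate under a one-sided condition on $b_1$ that covers the hypotheses of both (I) and (II). Apart from calculus and Lebesgue integration, the only tool is the Arzelà–Ascoli theorem.

**2. The optimal constant (Section 4).** The estimate implies (I), and it implies (II) when $A\ge c$. When $A<c$, assertion (II) fails for every $T$, $d$ and $\sigma$. We determine the smallest factor that makes it true.

### 1.1 Related work

**Backward equations.** Following [2], the proof in [1] tests (1) against a solution of the Kolmogorov backward equation. Two lemmas bound the gradient of that solution by the Feynman–Kac formula, synchronous coupling and Grönwall's inequality. With Lipschitz terminal data and degenerate noise, the backward solution need not be $C^1$, so using it as a test function requires a further approximation. Natile, Peletier and Savaré [3] and Manita [4] carry out the backward-equation method for weak solutions, assuming nondegenerate noise and global integrability conditions on the drifts. Our initial rescaling is borrowed from [3, Section 2.4].

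**Couplings.** If two processes are driven by the same additive noise, their difference solves an ordinary differential equation. Grönwall's inequality then gives the estimate of Theorem 1 for their laws. This is classical, so we claim no novelty for the form of the estimate, and it is the quickest argument once the coupled processes are given.

The WUP theorem, however, is stated for solutions of (1), and [1] applies it to time-reversed PDE solutions. To reach these by coupling, one must first identify them with laws of processes. That takes either a uniqueness theorem for (1) or the superposition principle [5, 6], whose proof is much longer than the one below. One also needs well-posedness of the first stochastic equation and the Kantorovich–Rubinstein duality theorem. The PDE form of the coupling method [7] likewise relies on uniqueness to identify marginals. We use none of these results.

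**Differentiating the dual problem.** Time derivatives of transport distances are computed at an optimal potential in [8, 9, 10, 11]. The idea of handling diffusion by translating the potential is also known; see [7, Section 7] and [10]. The estimates in [9, 10, 11] concern solutions with densities and evaluate the drift term through an optimal transport plan. The step we have not found elsewhere is Lemma 1. It optimizes over mollified test functions and treats the drift by a second comparison, so that neither a plan nor any regularity of the measures is needed.

### 1.2 Organization

Section 2 fixes definitions. Section 3 proves the stability estimate. Section 4 deduces the WUP theorem with its optimal constant, and Section 5 concludes.

## 2 Background

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $B_R$ for the closed ball of radius $R$ about the origin, and $\|\mu\|$ for the total variation of a signed measure. As in [1], $\sigma$ is measurable with $\int_0^T|\sigma|^2dt<\infty$, and

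$$
\mathcal W_1(\pi_1,\pi_2)=\sup\Big\{\int\psi\,d(\pi_1-\pi_2):\ \psi\text{ bounded and 1-Lipschitz}\Big\}.
$$

By truncation, requiring boundedness does not change the supremum. It lets us dispense with moment assumptions. Set

$$
L_i\phi=\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2\phi)-b_i\cdot\nabla\phi .
$$

**Definition 1.** Let $b_i$ be Borel. A weakly continuous curve of probability measures $\rho_i(t)$ solves (1) if $b_i$ is integrable with respect to $d\rho_i(t)\,dt$ on each $B_R\times[0,T]$, and

$$
\int\phi(\cdot,t)\,d\rho_i(t)=\int\phi(\cdot,0)\,dm_i+\int_0^t\!\!\int(\partial_s\phi+L_i\phi)\,d\rho_i(s)\,ds
$$

for all $t\in[0,T]$ and $\phi\in C_c^\infty(\mathbb R^d\times[0,T])$.

This is the usual weak formulation. For continuous $b_i$, Itô's formula shows that it includes the marginals of every solution of $dX=-b_i\,dt+\sigma\,dW$. Since $\Xi$ involves the path laws of [1] only through their marginals, that setting is covered too.

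For smooth $\phi=\phi(x)$ supported in $B_R$, we have $|\int L_i\phi\,d\rho_i(t)|\le g(t)\|\phi\|_{C^2}$ with a fixed $g\in L^1(0,T)$. Consequently, outside a single null set of times,

$$
\frac{d}{dt}\int\phi\,d\rho_i(t)=\int L_i\phi\,d\rho_i(t)\qquad\text{for all such }\phi. \tag{2}
$$

Indeed, outside a null set, $t$ is a Lebesgue point of $g$ and (2) holds for a countable $C^2$-dense family of $\phi$. The bound by $g$ extends it to all $\phi$.

Finally, let $K_M$ be the set of 1-Lipschitz functions $\mathbb R^d\to[0,M]$. By Arzelà–Ascoli, it is compact under locally uniform convergence. For $0<\varepsilon\le1$, fix a smooth probability density $\eta_\varepsilon$ supported in $B_\varepsilon$ and write

$$
\bar\psi(x)=\int\psi(x+z)\,\eta_\varepsilon(z)\,dz .
$$

If $\psi\in K_M$, then $\bar\psi$ is smooth, $\bar\psi\in K_M$ and $|\bar\psi-\psi|\le\varepsilon$. For fixed $\varepsilon$, the norms $\|\bar\psi\|_{C^2}$ are bounded uniformly over $K_M$.

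## 3 Wasserstein Uncertainty Propagation on $\mathbb R^d$

**Theorem 1 (Stability estimate).** *Let $\rho_1,\rho_2$ solve (1). Suppose that $b_1$ is continuous in $x$, that $\int_0^T\sup_{B_R}|b_1(\cdot,t)|\,dt<\infty$ for every $R$, and that for some $\kappa\in\mathbb R$,*

$$
\langle b_1(x,t)-b_1(y,t),\,x-y\rangle\ge-\kappa|x-y|^2\qquad\text{for all }x,y,t. \tag{3}
$$

*Put $E(t)=\int|b_1-b_2|\,d\rho_2(t)$. Then*

$$
\mathcal W_1(\rho_1(T),\rho_2(T))\le e^{\kappa T}\,\mathcal W_1(m_1,m_2)+\int_0^Te^{\kappa(T-t)}E(t)\,dt. \tag{4}
$$

*Proof.* We may assume that the right-hand side is finite.

We may also assume that $\kappa=0$. To see this, push $\rho_i(t)$ forward by $x\mapsto\theta(t)x$, where $\theta(t)=e^{\kappa(T-t)}$. Testing with $\phi(\theta(t)x,t)$ shows that the new measures solve (1) with noise $\theta\sigma$ and drifts $\theta b_i(x/\theta,t)+\kappa x$. The first of these drifts satisfies (3) with constant $0$. Both $\mathcal W_1$ and $E$ are multiplied by $\theta(t)$, so the case $\kappa=0$ for the new measures is exactly (4).

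Fix $M,R\ge1$ and $\varepsilon\in(0,1]$. Let $\chi(x)=\zeta(|x|/R)$, where $\zeta$ is a fixed smooth nonincreasing function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define

$$
F(t,\psi)=M-\int\chi\,(M-\bar\psi)\,d\rho_1(t)-\int\chi\,\bar\psi\,d\rho_2(t),\qquad D(t)=\max_{\psi\in K_M}F(t,\psi).
$$

The function $D$ is our regularized distance, since

$$
0\le F(t,\psi)-\int\bar\psi\,d\big(\rho_1(t)-\rho_2(t)\big)\le M\int(1-\chi)\,d\big(\rho_1(t)+\rho_2(t)\big). \tag{5}
$$

The increments of $F(\cdot,\psi)$ over $[s,t]$ are bounded by a constant times $\int_s^tg$, uniformly in $\psi$. Hence $D$ is absolutely continuous. Take $t\in(0,T)$ at which $D'(t)$ exists and (2) holds, and let $\psi$ be a maximizer at that time. The nonnegative function $D-F(\cdot,\psi)$ vanishes at $t$, so

$$
D'(t)=\partial_tF(t,\psi)=-\int L_1\big(\chi(M-\bar\psi)\big)\,d\rho_1(t)-\int L_2(\chi\bar\psi)\,d\rho_2(t). \tag{6}
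$$

Next we move $\chi$ outside the operators. The vector $\nabla\chi(x)$ is a nonpositive multiple of $x$, so (3) with $y=0$ gives $-b_1\cdot\nabla\chi\ge-|b_1(0,t)|\,|\nabla\chi|$. Thus every smooth $u\in K_M$ satisfies

$$
L_1(\chi u)=\chi L_1u+uL_1\chi+\nabla\chi\cdot\sigma\sigma^\top\nabla u\ \ge\ \chi L_1u-\frac CR\,\beta(t),\qquad|\nabla(\chi u)|\le1+\frac CR .
$$

Here $\beta(t)=|\sigma(t)|^2+|b_1(0,t)|$ is integrable, and $C$ depends only on $M$, $d$ and $\zeta$. Apply this in (6) with $u=M-\bar\psi$ and $u=\bar\psi$, and use $L_2=L_1+(b_1-b_2)\cdot\nabla$. With $\mu=\chi\,(\rho_1(t)-\rho_2(t))$, we obtain

$$
D'(t)\le\int L_1\bar\psi\,d\mu+E(t)+\frac CR\big(2\beta(t)+E(t)\big). \tag{7}
$$

Now $F(t,\psi)$ differs from $\int\bar\psi\,d\mu$ by a term independent of $\psi$, so $\psi$ maximizes that integral too. By Lemma 1 below, the first term on the right of (7) is at most $2\omega_\varepsilon(t)$, where

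$$
\omega_\varepsilon(t)=\sup\{|b_1(x,t)-b_1(y,t)|:\ x\in B_R,\ |x-y|\le2\varepsilon\}.
$$

Integrate the resulting bound on $D'$ and use (5) at times $0$ and $T$. For every $\psi\in K_M$,

$$
\begin{aligned}
\int\bar\psi\,d\big(\rho_1(T)-\rho_2(T)\big)\le{}&\mathcal W_1(m_1,m_2)+\int_0^TE\,dt\\
&+2\int_0^T\omega_\varepsilon\,dt+M\int(1-\chi)\,d(m_1+m_2)+\frac CR\int_0^T(2\beta+E)\,dt .
\end{aligned}
$$

Let $\varepsilon\to0$ and then $R\to\infty$. The second line tends to zero by dominated convergence, and $\bar\psi\to\psi$ uniformly. Every bounded 1-Lipschitz function lies in some $K_M$ after a constant is added, so (4) follows. ∎

**Remark 1.** No continuity of $b_2$ is used, so it may be a score or velocity field that becomes singular at time $T$. Uniqueness for the equation with drift $b_1$ is a consequence of the theorem: take $b_2=b_1$ and $m_2=m_1$.

It remains to carry out the two comparisons. Time plays no role in them.

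**Lemma 1 (Optimal test functions).** *Let $\mu$ be a finite signed measure on $B_R$, and let $\psi$ maximize $\int\bar\psi\,d\mu$ over $K_M$. Let $\sigma$ be a matrix, and let $b:\mathbb R^d\to\mathbb R^d$ be continuous with $\langle b(x)-b(y),x-y\rangle\ge0$ for all $x,y$. Then*

$$
\int\Big(\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2\bar\psi)-b\cdot\nabla\bar\psi\Big)\,d\mu\le\omega\,\|\mu\|,
$$

*where $\omega=\sup\{|b(x)-b(y)|:x\in B_R,\ |x-y|\le2\varepsilon\}$.*

*Proof.* Every translate of $\psi$ belongs to $K_M$. Hence $v\mapsto\int\bar\psi(x+v)\,d\mu(x)$ is maximal at $v=0$. Its Hessian there, $\int\nabla^2\bar\psi\,d\mu$, is negative semidefinite, so the diffusion term is nonpositive.

For the drift term, take $h>0$ with $h\sup_{B_R}|b|\le\varepsilon$, and put $S(y)=y+hb(y)$. Expanding the square gives $|S(y)-S(y')|\ge|y-y'|$. Define

$$
\psi_h(x)=\min\Big\{M,\ \inf_{y'}\big[\psi(y')+|x-S(y')|\big]\Big\}.
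$$

Then $\psi_h\in K_M$. Moreover $\psi_h(S(y))=\psi(y)$, because

$$
\psi(y')+|S(y)-S(y')|\ge\psi(y')+|y-y'|\ge\psi(y),
$$

with equality at $y'=y$.

Given $x\in B_R$ and $z\in B_\varepsilon$, put $y=x+z-hb(x)$. Then $|y-x|\le2\varepsilon$, and

$$
|\psi(y)-\psi_h(x+z)|\le|S(y)-x-z|=h\,|b(y)-b(x)|\le h\omega .
$$

Averaging over $z$ gives $|\bar\psi(x-hb(x))-\overline{\psi_h}(x)|\le h\omega$ on $B_R$. By the optimality of $\psi$,

$$
\int\big[\bar\psi(x-hb(x))-\bar\psi(x)\big]\,d\mu(x)\le\int\big(\overline{\psi_h}-\bar\psi\big)\,d\mu+h\omega\|\mu\|\le h\omega\|\mu\| .
$$

Divide by $h$ and let $h\downarrow0$ to get $-\int b\cdot\nabla\bar\psi\,d\mu\le\omega\|\mu\|$. ∎

**Remark 2.** The expansion property of $S$ is familiar from Minty's theory of monotone operators [12], and the formula for $\psi_h$ is McShane's extension [13]. Identity (6) is the standard envelope argument [14].

## 4 The WUP theorem with its optimal constant

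For $\kappa\in\mathbb R$ and $T>0$, set

$$
q(\kappa,T)=\Big(\frac1T\int_0^Te^{2\kappa s}\,ds\Big)^{1/2}.
$$

Note that $q\le e^{\kappa T}$ when $\kappa\ge0$, whereas $e^{\kappa T}<q<1$ when $\kappa<0$.

**Corollary 1 (Wasserstein Uncertainty Propagation).** *Let $b_1,b_2:\mathbb R^d\times[0,T]\to\mathbb R^d$ be differentiable, and let $\rho_1,\rho_2$ solve (1). Then (I) holds, and (II) holds when $A\ge c$. Under the hypotheses of (II) with $A<c$,*

$$
\mathcal W_1(\rho_1(T),\rho_2(T))\le\Big(\frac{1-e^{-2(c-A)T}}{2(c-A)T}\Big)^{1/2}\,\Xi . \tag{8}
$$

*Proof.* Apply the mean value theorem to $s\mapsto\langle b_1(y+s(x-y),t),x-y\rangle$. It gives (3) with $\kappa=c$ in case (I), and with $\kappa=A-c$ in case (II). The other hypotheses of Theorem 1 hold because $b_1$ is continuous. By Cauchy–Schwarz,

$$
\int_0^Te^{\kappa(T-t)}E(t)\,dt\le q\,\sqrt T\Big(\int_0^T\!\!\int|b_1-b_2|^2\,d\rho_2(t)\,dt\Big)^{1/2}.
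$$

Hence (4) gives $\mathcal W_1(\rho_1(T),\rho_2(T))\le\max\{e^{\kappa T},q\}\,\Xi$, which is the stated bound in each case. ∎

**Proposition 1 (Sharpness).** *For every $d$, $T$, $\sigma$ and all admissible $A,c$, each bound in Corollary 1 is attained with $0<\Xi<\infty$. In particular, (II) is false whenever $A<c$.*

*Proof.* Let $v$ be a unit vector and $p(t)\ge0$ a smooth function. Take

$$
b_1(x,t)=-\kappa x,\qquad b_2(x,t)=-\kappa x-p(t)v .
$$

With $\kappa=c$, the hypothesis of (I) holds. With $\kappa=A-c$, the hypothesis of (II) holds for $U=c|x|^2/2$ and $f=-Ax$.

Let $\rho_1(t)$ be the centered Gaussian measure with covariance $\int_0^te^{2\kappa(t-s)}\sigma(s)\sigma(s)^\top ds$. Let $\rho_2(t)$ be its translate by $r(t)v$, where $r'=\kappa r+p$ and $r(0)\ge0$. These curves solve (1). Their distance is at most $r(t)$, and the test function $-x\cdot v$ attains this value. Therefore

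$$
\mathcal W_1(\rho_1(T),\rho_2(T))=e^{\kappa T}r(0)+\int_0^Te^{\kappa(T-t)}p(t)\,dt,\qquad\Xi=r(0)+\sqrt T\,\|p\|_{L^2(0,T)} .
$$

For $r(0)=1$ and $p=0$, the ratio of these quantities is $e^{\kappa T}$. For $r(0)=0$ and $p(t)=e^{\kappa(T-t)}$, it is $q$, which exceeds $e^{\kappa T}$ when $\kappa<0$. ∎

**Remark 3.** The gradient bound in [1, Lemma 2] is $e^{(A-c)(T-t)}$ at time $t$. Deducing (II) requires replacing it by $e^{(A-c)T}$, which is valid only for $A\ge c$. The correction affects [1, Remark 2] and the proof of [1, Corollary 2]. It does not affect Theorems 3–5 of [1], whose proofs do not invoke (II).

## 5 Conclusion

Wasserstein uncertainty propagation follows from two optimality conditions for a Lipschitz test function, applied directly to weak solutions of the Fokker–Planck equation. The same argument covers noisy, degenerate and deterministic flows. For a contractive drift, the initial error decays exponentially, while a drift error made at time $t$ is damped only over the remaining time $T-t$. The sharp bounds in that case are (4) and (8).
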